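# TWO GUESSES: A SHORT PROOF OF THE HALF-GAIN LIMIT ON ADDITIVE SCORING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Orienting a pair from two evidence channels can require reading one channel in the context of the other. The PaD theorem limits what a sum of separate channel scores can do under balanced exchange symmetry: it obtains at most half the gain of joint access, and none if its decision reverses under exchange. This paper proves the theorem by reordering two signs. Every rule makes two guesses about the latent background, one per orientation, and its risk is their average error. For an additive rule, one of the two always equals a guess that ignores the context. The risk is therefore exactly the average of a single-channel risk and a joint risk, which gives both limits. An explicit score proves attainment, and a three-symbol example proves that the bound can be strict. The same identity yields a necessary and sufficient condition for attainment.

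## 1 INTRODUCTION

A researcher deciding which of two genes is upstream may hold a directional fingerprint together with a second measurement that is unchanged when the genes are exchanged. The second measurement has no direction of its own, but it can reveal whether the fingerprint should be followed or reversed. Theorem 1 of the PaD paper (Anonymous, 2026) bounds how much of that information survives when the two sources are scored separately and added.

The bound is the midpoint of two Bayes risks. The reason is visible before any optimization takes place. *The risk of every additive rule is already a midpoint, between a rule that ignores the context and a rule that may use it.*

This paper makes three contributions: that identity (Section 4); a complete proof of the PaD theorem from it, under the original assumptions (Section 5.1); and an exact criterion for attainment (Section 5.2). The third is a by-product and is not used in the proof.

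## 2 RELATED WORK

**From exclusive-or to ordered thresholds.** A thresholded sum cannot represent exclusive-or (Minsky & Papert, 1969). More generally, relations of the form $f(x)>g(d)$ have nested rows and are studied as Ferrers relations or biorders (Riguet, 1951; Doignon et al., 1984). Hessel & Lee (2020) bring the additive class to multimodal learning through a least-squares projection of fitted scores. The strict example below is built on the complement of the $3\times3$ identity matrix, a standard obstruction to the consecutive-ones property (Fulkerson & Gross, 1965; Tucker, 1972). The band condition of Section 5.2 is a measurable analogue of that property.

**From ordered thresholds to a risk limit.** The theorem is due to Anonymous (2026), as are two ideas used here. One is that monotonicity of the threshold prevents the context from reversing the order of the two orientation decisions. The other is to attain the bound with the joint Bayes classifier on one orientation and the single-channel Bayes classifier on the other. The present contribution is the step from monotonicity to risk, which becomes a reordering of two signs.

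## 3 RULES AND PREDICTION TASKS

Let $T,C\in\{-1,+1\}$ be the observed orientation and the latent background. Let $X$ and the context $D$ take values in arbitrary measurable spaces. The standing assumption is that of PaD.

**(A1)** $T$ is uniform and independent of $(C,X,D)$, the label is $Y=TC$, and the first channel $P$ is information-equivalent to $(T,X)$.

A *rule* is a measurable function $h(t,x,d)\in\{-1,+1\}$, with risk $R(h)=\Pr[h(T,X,D)\ne Y]$. It is *additive* if

$$h(t,x,d)=\operatorname{sign}_+[a(t,x)+b(d)]$$

for measurable real functions $a,b$, where $\operatorname{sign}_+z$ is $+1$ for $z\ge0$ and $-1$ otherwise. A nonzero threshold can be absorbed into $a$. A rule is *exchange consistent* if $h(-t,x,d)=-h(t,x,d)$. This may be required everywhere or almost surely, and the proof covers both readings.

Write $R^*_{PD}$, $R^*_P$, $R^*_{\rm add}$ and $R^*_{\text{odd-add}}$ for the infimum of $R$ over all rules, rules ignoring $d$, additive rules and exchange-consistent additive rules, respectively. Put $\Delta=R^*_P-R^*_{PD}$.

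## 4 TWO GUESSES FOR THE BACKGROUND

A *guess* is a measurable function $g(x,d)\in\{-1,+1\}$, with error $L(g)=\Pr[g(X,D)\ne C]$. Since $C=TY$, a rule $h$ amounts to two guesses, $g_t(x,d)=t\,h(t,x,d)$ for $t=\pm1$. The independent fair sign $T$ selects which one is used, so

$$R(h)=\tfrac12\,[L(g_+)+L(g_-)].\tag{1}$$

In particular, the rule $h=t\,g$ has risk $L(g)$. Hence $R^*_{PD}$ is the infimum of $L$ over all guesses, and $R^*_P$ is its infimum over guesses depending only on $x$.

**Proposition 1 (One guess ignores the context).** *For every additive rule $h$ there are guesses $s(x)$ and $k(x,d)$ such that, at every $(x,d)$, the pair $(g_+,g_-)$ equals $(s,k)$ or $(k,s)$. Consequently,*

$$R(h)=\tfrac12\,[L(s)+L(k)].\tag{2}$$

*Proof.* Let $s(x)=\operatorname{sign}_+[a(+1,x)-a(-1,x)]$, so that $a(s,x)\ge a(-s,x)$. If both guesses were $-s$, then $h(s,x,d)=-1$ and $h(-s,x,d)=+1$, contradicting this inequality. So one guess equals $s$. Call the other $k$; it is measurable because $k=s\,g_+g_-$. Reordering two guesses does not change how many of them are wrong, so (1) gives (2). ∎

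Which of the two guesses equals $s$ may depend on $d$. This does not matter, because (1) weights them equally.

## 5 FROM TWO GUESSES TO THE ADDITIVE LIMITS

### 5.1 THE HALF-GAIN THEOREM

**Theorem 1 (Anonymous, 2026).** *Under (A1),*

$$R^*_{\rm add}\ \ge\ R^*_P-\tfrac12\Delta,\qquad R^*_{\text{odd-add}}=R^*_P.\tag{3}$$

*Suppose also that the common-threshold condition CT holds: for some measurable $u,v$, the guess $\operatorname{sign}_+[u(x)+v(d)]$ is a Bayes classifier for $C$ given $(X,D)$. Then an explicit additive score attains equality in (3). In the absence of CT, the inequality can be strict.*

*Proof.* Let $c(x)=\operatorname{sign}_+\mathbb E[C\mid X=x]$ be the usual Bayes classifier for $C$ given $X$, so $L(c)=R^*_P$.

*Half gain.* In (2), $L(s)\ge R^*_P$ and $L(k)\ge R^*_{PD}$. Thus $R(h)\ge\frac12(R^*_P+R^*_{PD})=R^*_P-\frac12\Delta$.

*No gain.* Exchange consistency means $g_+=g_-$. Then $k=s$, and (2) gives $R(h)=L(s)\ge R^*_P$. The rule $t\,c(x)$ is additive and exchange consistent, and has risk $R^*_P$.

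*Attainment.* Under CT, take

$$a(+1,x)=\tanh u(x),\qquad a(-1,x)=-2c(x),\qquad b(d)=\tanh v(d).\tag{4}$$

Since $\tanh$ is odd and strictly increasing, $g_+=\operatorname{sign}_+[u+v]$. Since $|b|<2$, $g_-=c$. By (1), the risk is $\frac12(R^*_{PD}+R^*_P)$.

*Strictness.* Let $X,D$ be independent and uniform on $\{1,2,3\}$, with $C=-1$ exactly when $X=D$. Then $R^*_{PD}=0$ and $R^*_P=\frac13$, so the bound in (3) is $\frac16$. For fixed $(t,x)$, the label is $-t$ at $d=x$ and $t$ elsewhere. An additive rule can match all three labels only if $x$ is the unique minimizer of $b$ (when $t=+1$) or its unique maximizer (when $t=-1$). So at least four of the six pairs $(t,x)$ incur an error, each of probability $\frac1{18}$. Hence $R^*_{\rm add}\ge\frac29>\frac16$. ∎

**What is new here.** The PaD main text states the monotonicity constraint and defers its proofs to a supplement, S4.4. That supplement was not available for this work, and no other proof is known to the author. The comparison is therefore with the following direct completion of the main-text outline.

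Put $m=\mathbb E[C\mid X,D]$ and $q=\frac12[h(+1,X,D)-h(-1,X,D)]$, so that $1-2R(h)=\mathbb E[mq]$. Given $X$, monotonicity confines $q$ to $\{0,1\}$ or to $\{0,-1\}$. Optimizing in each case gives

$$\mathbb E[mq\mid X]\le\max\{\mathbb E[m^+\mid X],\,\mathbb E[m^-\mid X]\}=\tfrac12\big(\mathbb E[\,|m|\mid X]+|\mathbb E[m\mid X]|\big).$$

One then integrates and identifies the two terms using the tower property and the posterior formulas for both Bayes risks.

Proposition 1 removes the posterior, the conditioning on $X$, the optimization and the Bayes-risk formulas. Both lower bounds are read from one identity, using only that an infimum is at most each of its terms. Bayes classifiers enter solely to exhibit the rules that attain the bounds.

### 5.2 EXACT ATTAINMENT

Because (2) is an identity, it also locates any slack. Call a pair of guesses $s(x)$, $k(x,d)$ *banded* if there are measurable real functions $b(d)$ and $\ell(x)\le r(x)$ with

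$$k(x,d)=s(x)\iff \ell(x)\le b(d)<r(x).\tag{5}$$

**Corollary 1 (When half the gain is available).** *Under (A1), the risks of additive rules are exactly the values $\frac12[L(s)+L(k)]$ over banded pairs. Hence some additive rule has risk $R^*_P-\frac12\Delta$ if and only if there is a banded pair in which $s$ is Bayes for $C$ given $X$ and $k$ is Bayes for $C$ given $(X,D)$.*

The endpoints of the band are the two cutoffs that $a$ imposes on $b$ (S1). On $n\ge2$ symbols, the example above has $R^*_{\rm add}=R^*_P-\Delta/n$ exactly (S2). The case $n=2$ shows that CT is not necessary for attainment. Large $n$ shows that (A1) alone guarantees no positive fraction of the gain.

## 6 DISCUSSION AND CONCLUSION

An additive rule makes two equally weighted guesses about the background, and after reordering only one of them depends on the context. That accounts for the factor one half. Exchange consistency makes the guesses coincide, so neither depends on the context.

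The argument covers every clause of PaD's Theorem 1, with no condition on the law of $(C,X,D)$. Whether a given assay and encoder satisfy (A1) is a separate modeling question, which this paper does not address.

## REPRODUCIBILITY STATEMENT

Sections 3–5.1 contain the whole proof of Theorem 1, and S1–S2 prove the statements of Section 5.2. No computation and no result of the PaD paper is assumed.

## AI USE STATEMENT

An AI system produced the proofs and the text. The proofs have not been checked by a proof assistant.

## S1 PROOF OF COROLLARY 1

Given an additive rule, take $s,k$ from Proposition 1 and set

$$\ell(x)=-a(s(x),x),\qquad r(x)=-a(-s(x),x).\tag{6}$$

Then $\ell\le r$, and the definition of the guesses gives

$$g_s=s\iff b\ge\ell,\qquad g_{-s}=s\iff b<r.\tag{7}$$

Since $k=s$ exactly when both guesses equal $s$, the pair is banded. Its average error is $R(h)$ by (2).

Conversely, given a banded pair, define $a$ by (6). The resulting additive rule satisfies (7). Because $\ell\le r$, at least one of its guesses equals $s$, and by (5) both do exactly when $k=s$. Its guesses are therefore $s$ and $k$ in some order at every point, and its risk is $\frac12[L(s)+L(k)]$.

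This risk equals $\frac12(R^*_P+R^*_{PD})$ exactly when $L(s)=R^*_P$ and $L(k)=R^*_{PD}$. ∎

## S2 THE EXAMPLE ON n SYMBOLS

Let $X,D$ be independent and uniform on $\{1,\dots,n\}$, $n\ge2$, with $C=-1$ exactly when $X=D$. Then $R^*_{PD}=0$ and $R^*_P=\Delta=1/n$. As in Section 5.1, at most two of the $2n$ pairs $(t,x)$ are error free. Every additive rule thus errs on at least $2n-2$ of the $2n^2$ equally likely triples.

To attain this count, take $b(d)=d$, $a(+1,1)=-\frac32$, $a(-1,n)=\frac12-n$, and $a(t,x)=t(n+1)$ otherwise. The two special pairs are error free. Every other pair predicts $t$ throughout and errs only at $d=x$. Hence

$$R^*_{\rm add}=\frac{2n-2}{2n^2}=R^*_P-\frac{\Delta}{n}.$$

At $n=2$ the half-gain bound is attained. CT would require $u(1)+v(1)$ and $u(2)+v(2)$ to be negative, and $u(1)+v(2)$ and $u(2)+v(1)$ to be nonnegative. The two pairs have the same sum, so CT fails. ∎
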